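# The Memory Cost of Using Arrival Times in Fault Diagnosis and Prognosis with Delayed Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault diagnosis and prognosis are considered for an $n$-state discrete event system that executes one event per step and whose observations arrive in order, each at most $d\ge1$ steps late. The known conditions of $K^T$-diagnosability and $T$-constrained prognosability describe receivers that ignore arrival times, for which $n$ bits of memory suffice. A receiver with a step clock can do better, and we determine the worst-case memory it needs in three ranges. Diagnosis within some finite deadline takes $\Theta(nd)$ bits for $d\le n^2/30$, but only $\Theta(n\log d)$ bits for $d\ge4n^2$. Prognosis takes $\Theta(d(n-d))$ bits for $d\le n-6\sqrt n$. The lower bounds hold for every deterministic receiver, already on deterministic systems with a fixed event set.

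## I. INTRODUCTION

A monitor of a discrete event system (DES) must decide from partial observations whether a fault has occurred or is bound to occur. These tasks are formalized by diagnosability [1] and prognosability [2]. For a remote monitor the observations arrive late, which has motivated extensions to distributed and networked systems [3]–[6].

Wang, Baldi, Yu and Yin [7] treat one channel that delays each observation by at most $d=\lceil D/T\rceil$ steps. They introduce $K^T$-diagnosability and $T$-constrained prognosability, and verify both with a delay observer whose estimates carry delay values. Their receiver knows what has arrived, but not when. Arrival times require no extra sensor, so it is natural to ask whether they improve on [7], and at what cost.

Timing under uncertain delay has been used for diagnosis of timed networked DES [8], and for diagnosis and monitoring of real-time systems [9], [10]. These works construct algorithms. To the best of our knowledge, they leave open how much memory any such algorithm must use. The classical subset-construction examples [11] give only $\Omega(n)$ bits for $n$ states. Nor is it enough to exhibit many timed state estimates, since a diagnoser need not compute an estimate and may wait for further evidence.

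We keep the system and the channel of [7] and give the receiver a tick at the end of each step. The worst-case memory, over the systems for which the task is solvable, is as follows.

| Task | Delay | Bits of memory |
|---|---|---|
| Diagnosis, some finite deadline | $1\le d\le n^2/30$ | $\Theta(nd)$ |
| Diagnosis, some finite deadline | $d\ge4n^2$ | $\Theta(n\log d)$ |
| Prognosis | $1\le d\le n-6\sqrt n$ | $\Theta(d(n-d))$ |

Thus the memory for diagnosis rises to $\Theta(n^3)$ bits, and falls to $\Theta(n\log n)$ bits when the delay grows by a further constant factor. For prognosis with $d\to\infty$ and $d=o(n)$, we also obtain the leading constant. Finally, we give systems on which the guarantees of [7] are met with two states, while improving them by one step is possible but takes $2^{\Omega(nd)}$ states.

Section II presents the model. Section III recalls the conditions of [7] and extends them to arrival times. Section IV proves the memory bounds, and Section V concludes.

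## II. PRELIMINARIES

The system is a possibly nondeterministic automaton
$$G=(X,E,\alpha,X_0),\qquad |X|=n,$$
with live language $\mathcal L(G)$. The events are partitioned into observable events $E_o$ and unobservable events $E_{uo}$, and the fault is $f\in E_{uo}$. The projection $P$ erases unobservable events. A *run* is a path from $X_0$, and its $t$-th event occurs at step $t$. Logarithms are to base 2.

A state is *safe* if an infinite path without $f$ starts from it. A string $s\in\mathcal L(G)$ is

- *healthy* if it does not contain $f$;
- *$K$-faulty* if it contains $f$ and at least $K$ events follow the first $f$;
- *critical* if its only $f$ is its last event;
- *safe* if it is healthy and can lead to a safe state, or equivalently, if it has arbitrarily long healthy extensions.

As in [7], the transmission distance $D$ and efficiency $T$ give a delay bound $d=\lceil D/T\rceil$. We assume $d\ge1$. The observations that may have been received when $s$ has occurred form the set
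$$Z(s)=\{P(s')\mid s'\text{ is a prefix of }s,\ |s'|\ge|s|-d\},$$
which is written $P_{E_o}(\zeta^d_{E_o}(s))$ in [7].

### A. Illustrative example

A sensor on a conveyor reports a passing item ($a$) at every step. After the belt loosens ($f$), an unobservable slip ($u$) follows every item.

**Example 1** (System model). The conveyor has initial state 0 and transitions
$$0\xrightarrow{a}0,\qquad 0\xrightarrow{f}1,\qquad 1\xrightarrow{a}2,\qquad 2\xrightarrow{u}1,$$
with $E_o=\{a\}$. For $d=1$ we have $Z(afa)=\{a,aa\}$. □

## III. DIAGNOSIS AND PROGNOSIS WITH ARRIVAL TIMES

We first recall the existing conditions, and then identify the receivers that they describe.

### A. Conditions without Arrival Times

**Definition 1** ($K^T$-diagnosability [7]). $\mathcal L(G)$ is $K^T$-diagnosable if $Z(s)\cap Z(s')=\emptyset$ for every $K$-faulty $s$ and every healthy $s'$.

**Definition 2** ($T$-constrained prognosability [7]). $\mathcal L(G)$ is $T$-constrained prognosable if every critical $s$ has a prefix $s'$ such that $Z(s')\cap Z(s'')=\emptyset$ for every safe $s''$.

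### B. Receivers with a Clock

Let $\tau\notin E$ be a tick marking the end of a step.

**Definition 3** (Record). Let $s=e_1\cdots e_L$. Assign to each observable $e_t$ an arrival step $r_t\in\{t,\dots,t+d\}$, nondecreasing in $t$. The resulting *record* is $o_1\tau o_2\tau\cdots o_L\tau$, where $o_r$ lists in order the events arriving at step $r$. The set of records of $s$ is $R(s)$.

Erasing the ticks from $R(s)$ gives exactly $Z(s)$, so the channel is unchanged. If two runs execute the same observable events at steps $t_j$ and $t'_j$, with $|t_j-t'_j|\le d$, then the arrival steps
$$\min(t_j,t'_j)+d\tag{1}$$
are admissible for both.

**Definition 4** (Diagnoser and prognoser). A *receiver* is a complete deterministic automaton over $E_o\cup\{\tau\}$ with a set of absorbing alarm states.

- It is a *diagnoser with deadline $K$* if it alarms on every record of a $K$-faulty string and on no record of a healthy string. It is a *diagnoser* if this holds for some $K$.
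- It is a *prognoser* if it alarms on every record of a critical string and on no record of a safe string.
- It is *untimed* if $\tau$ never changes its state.

A receiver with $N$ states uses $\log N$ bits of memory.

**Lemma 1.** $\mathcal L(G)$ is $K^T$-diagnosable if and only if it has an untimed diagnoser with deadline $K$. It is $T$-constrained prognosable if and only if it has an untimed prognoser. In both cases $2^n$ states suffice.

*Proof.* Let $M$ be the set of healthy strings for diagnosis, and of safe strings for prognosis. Since $M$ is prefix-closed, $\bigcup_{s\in M}Z(s)=P(M)$, and this set is prefix-closed too.

Both definitions therefore say that $Z(s)\cap P(M)=\emptyset$ for every $s$ that requires an alarm. Here we may take $s'=s$ in Definition 2, because every element of $Z(s)$ has a prefix in $Z(s')$. This condition is necessary for an untimed receiver. When it holds, the subset automaton of $P(M)$, with alarm state $\emptyset$, solves the task. ∎

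**Example 2** (Benefit of arrival times). Every observation of the conveyor is also a healthy observation, so it is not $K^T$-diagnosable for any $K$. However, in a healthy record the ticks outnumber the $a$'s by at most $d$, whereas a $2d$-faulty string has at least $d+1$ unobservable events. Counting this difference gives a diagnoser with deadline $2d$. □

## IV. MEMORY OF DIAGNOSERS AND PROGNOSERS

We build two observers for the upper bounds and two families of systems for the lower bounds.

### A. Timed Delay Observer

The *lag* of a string over $E\cup\{\tau\}$ is its number of ticks minus its number of events. A *schedule* is a string all of whose prefixes have lag in $\{-1,\dots,d\}$. A *fragment* is a string in $E_{uo}^*(E_o\cup\{\tau\})$.

A *configuration* is a pair $(x,\lambda)\in X\times\{-1,\dots,d\}$. For a set $S$ of configurations and $\sigma\in E_o\cup\{\tau\}$, let $\beta(S,\sigma)$ be the set reached from $S$ by fragments that end in $\sigma$, do not contain $f$, and keep the lag in range. Each event moves the state and lowers $\lambda$ by one, and a tick raises $\lambda$ by one. Define
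$$S(\epsilon)=X_0\times\{0\},\qquad S(w\sigma)=\beta(S(w),\sigma).$$
As in [7], an estimate is a set of states with delay values. Here a value measures how far a candidate run trails the clock.

Call $(x,\lambda)$ *safe* if $x$ is safe. Call it *urgent* if $\lambda\ge1$ and some path of length $\lambda$ from $x$ has its only $f$ as its last event.

**Lemma 2.** Let $w$ be empty or end in $\tau$. Then $w$ is a record of

(a) a healthy string if and only if, for some $(x,\lambda)\in S(w)$, a path of length $\lambda$ without $f$ starts from $x$;

(b) a safe string if and only if $S(w)$ contains a safe configuration;

(c) a critical string if and only if $S(w)$ contains an urgent configuration.

*Proof.* Consider the schedules that have $|s|$ ticks, have nothing after the last tick, and list a prefix of $s$. We claim that erasing their unobservable events gives $R(s)$.

Given arrival steps, put $r_0=0$ and $r_t=\max(t,r_{t-1})$ for unobservable $e_t$. The sequence remains nondecreasing, with $t\le r_t\le t+d$. List $e_t$ between ticks $r_t-1$ and $r_t$ whenever $r_t\le|s|$. The lag after $e_t$ is $r_t-1-t\ge-1$. The lag after tick $r$ is at most $d$, since all events with $t\le r-d$ have been listed.

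Conversely, if a schedule lists $e_t$ between ticks $r-1$ and $r$, the lags before and after $e_t$ give $t\le r\le t+d$. Unlisted events have $t>|s|-d$ and can be assigned $r_t=t+d$. This proves the claim.

The final lag is the number of unlisted events, which gives (a) and (b). For (c), the final $f$ can always be left unlisted: if it is listed, deleting it makes the final lag $1\le d$. ∎

**Lemma 3.**

1. A diagnoser with deadline $K$ exists if and only if no $K$-faulty string shares a record with a healthy string. In that case $2^{n(d+2)}$ states suffice.
2. A prognoser exists if and only if no critical string shares a record with a safe string. In that case the following number of states suffices:
$$\min\big\{2^{\max(n-d,0)(d+2)},\ 3^{n(d+2)/3}\big\}.\tag{2}$$

*Proof.* Necessity is immediate in both parts. For part 1, track $S(w)$, and move to the alarm state $\emptyset$ whenever condition (a) fails after a tick. There is no false alarm, since cutting a healthy record at a tick gives a healthy record.

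For part 2, one state suffices if $\epsilon$ is not safe or no critical string exists. Otherwise, track only the safe configurations of $S(w)$ and alarm when none remains. This is possible because predecessors of safe configurations are safe, and it is correct by (b).

To count the safe states, take a critical $s$ and its prefix $s'$ of length $\max(|s|-d,0)$. When all delays equal $d$, the record of $s$ is shared by every extension of $s'$ to length $|s|$. Hence $s'$ is not safe, and in particular $|s|>d$. In a run on $s$, the states reached after $|s|-d,\dots,|s|-1$ events are therefore not safe. They are distinct, since a repetition would give a cycle without $f$. At most $n-d$ states are safe, which gives the first bound in (2).

For the second bound we use maximal compatible sets, as in [12]. No $S(w)$ contains both a safe and an urgent configuration. Otherwise, tracing them back to the last tick of $w$, or to $\epsilon$, would contradict (b) and (c).

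Form a graph on the reachable configurations, joining two if they lie in a common $S(w)$. Then $\beta$ maps cliques to cliques, and no clique contains both a safe and an urgent configuration. Start at a maximal clique containing $S(\epsilon)$, and move from $Q$ on $\sigma$ to a fixed maximal clique containing $\beta(Q,\sigma)$. Alarm when the clique contains an urgent configuration.

Up to the alarm, the clique contains $S(w)$, so this is a prognoser by (b) and (c). A graph with $m$ vertices has at most $3^{m/3}$ maximal cliques [13], which completes the proof. ∎

### B. Interval Observer

For long delays, two values per state will suffice. To show this, we add weights to the usual twin construction [14].

The *twin graph* has vertices $(x,y,\phi)\in X\times X\times\{0,1\}$ and initial vertices $X_0\times X_0\times\{0\}$. It has three kinds of edges:

- $x$ takes an unobservable transition other than $f$, with weight $+1$;
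- $y$ takes an unobservable transition, with weight $-1$, and $\phi$ is set to 1 if the event is $f$;
- $x$ and $y$ take the same observable event, with weight 0.

The weight of a walk is the length of its first run minus that of its second. A *faulty component* is a reachable strongly connected component with $\phi=1$. Together, the faulty components have at most $n^2$ vertices.

**Definition 5** (Drifting system). $G$ is *drifting* if, in each faulty component, the simple cycles all have positive weight or all have negative weight. The component is called positive or negative accordingly, and positive if it has no cycle.

**Lemma 4.** If $G$ is not drifting, it has two infinite runs with the same observation, one healthy and one containing $f$, whose corresponding observable events occur at most $4n^2$ steps apart. Consequently, it has no diagnoser for any $d\ge4n^2$.

*Proof.* Some faulty component contains a simple cycle of weight zero, or simple cycles $C_+$ and $C_-$ of positive and negative weight. We build an infinite walk into it whose prefixes have weight in $[-4n^2,4n^2]$. In the first case, reach the cycle in fewer than $2n^2$ edges and repeat it.

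In the second case, reach the component in fewer than $2n^2$ edges and alternate two phases. If the weight is in $[-2n^2,0]$, move to $C_+$ in fewer than $n^2$ edges. Traverse $C_+$ at least once, stopping after the first traversal that ends with positive weight. This phase stays in $[-4n^2,2n^2]$ and ends in $(0,2n^2]$. If the weight is in $(0,2n^2]$, proceed symmetrically with $C_-$.

Since the weight is bounded, both runs are infinite. At each observable event, the weight is the difference between its two occurrence steps. For $d\ge4n^2$, rule (1) gives the runs identical records forever. ∎

The *interval observer* starts at $S(\epsilon)$. On input $\sigma$ it applies $\beta$ and then, for each state, adds all lags between the least and the greatest lag present. It alarms at $\emptyset$. Each system state carries a possibly empty interval, so the observer has at most $(d+2)^{2n}$ states.

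**Lemma 5.** If $G$ is drifting, then for every $d\ge1$ the interval observer is a diagnoser with deadline $n^2(n^2+4d+4)$.

*Proof.* Its estimate contains $S(w)$, so it raises no false alarm. Suppose it does not alarm on a record $\sigma_1\cdots\sigma_M$ of a string $s$ containing $f$. Fix a run on $s$ and a schedule for this record, cut into $M$ fragments. Let $y_j$ and $\phi_j$ be the state and fault flag after fragment $j$, and let $c'_j$ be the change of lag in that fragment.

We construct a healthy run backwards. Choose any state $x_M$ of the last estimate. Given $x_j$, let $[\underline\lambda_j,\overline\lambda_j]$ be its interval in the $j$-th estimate, and put $v_j=(x_j,y_j,\phi_j)$. Both endpoints are produced by fragments from the preceding estimate. Choose a fragment producing $\overline\lambda_j$ if $v_j$ lies in a positive faulty component, and one producing $\underline\lambda_j$ otherwise. Let $x_{j-1}$ be its starting state and $c_j$ its change of lag. In the two cases, respectively,
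$$c_j\ge\overline\lambda_j-\overline\lambda_{j-1},\qquad c_j\le\underline\lambda_j-\underline\lambda_{j-1}.\tag{3}$$
Pairing the fragments gives a walk from an initial vertex $v_0$ through $v_1,\dots,v_M$. Its $j$-th piece has weight $c'_j-c_j$.

Let $C$ be a faulty component containing some $v_j$. The indices with $v_j\in C$ form an interval $[j_0,j_1]$, and the walk from $v_{j_0}$ to $v_{j_1}$ stays in $C$. If $C$ is positive, summing (3) over $j_0<j\le j_1$ gives $\sum c_j\ge-(d+1)$. Also $\sum c'_j\le d+1$, so this walk has weight at most $2d+2$.

Decompose it into a simple path and $\gamma$ simple cycles. Each cycle has weight at least 1, so $\gamma\le2d+1+|C|$. The walk therefore has at most $|C|(2d+2+n^2)$ edges. The argument for negative $C$ is symmetric.

The remaining events after $f$ are either unlisted or lie in the fragment $j_0$ of some faulty component. There are at most $d$ unlisted events, and a fragment has at most $d+1$ events. Hence the number of events after $f$ is at most
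$$n^2(2d+2+n^2)+n^2(d+1)+d<n^2(n^2+4d+4).\qquad∎$$

**Example 3** (Interval observer). The conveyor has one faulty component, $\{(0,1,1),(0,2,1)\}$, whose only simple cycle has weight $-1$. It is drifting, and its interval observer is the counter of Example 2. □

### C. Hard Systems for Short Delays

An *arc* $x\xrightarrow{e/c}x'$, with $e\in E_o$ and duration $c\ge1$, stands for a path labelled $u^{c-1}e$, where $u$ is unobservable. All arcs leaving $x$ share one chain of $u$-transitions. Thus $x$ accounts for as many states as the duration of its longest arc. The system is deterministic if no two arcs from one state have the same event and duration.

The construction stores $kd$ ternary digits using $O(k)$ states, by addressing each digit with a ring position and a lag. It then compares two lags exactly using only $O(\sqrt d)$ states.

*Storage.* Fix $k,d\ge1$. There is an initial state $g$, and there are states $(b,i)$ for $b\in\{0,1,2\}$ and $0\le i<k$. For each digit $e\in\{0,1,2\}$, the arcs are
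$$g\xrightarrow{e/1}g,\qquad g\xrightarrow{e/2}(e,0),$$
$$(b,i)\xrightarrow{e/1}(b,i+1)\quad(i<k-1),\qquad(b,k-1)\xrightarrow{e/2}(b,0).$$
Consider a run on digits $v_1v_2\cdots$ that leaves $g$ on digit $j$. It executes digit $i<j$ at step $i$, and digit $i\ge j$ at step
$$i+1+\lfloor(i-j)/k\rfloor,\tag{4}$$
reaching $(v_j,(i-j)\bmod k)$. For each digit $e$ there is also a query event $\bar e$. The arc $\bar e/1$ leads from $(b,0)$ to branch F if $b=e$, and to branch H otherwise.

*Comparison.* For $c\ge1$, write $c=\mu\nu+\rho$ with $\mu=\lceil\sqrt c\rceil$ and $0\le\rho<\mu$.

- Fast$(c)$ is a chain of $\nu$ arcs $a/1$ followed by an exit arc $\#/1$.
- Slow$(c)$ is a loop $a/(\mu+1)$ with an exit arc $\#/(\rho+1)$.

Together they have $\nu+\mu+2\le2\sqrt c+3$ states. The only observation that traverses both is $a^\nu\#$. Along it, Slow$(c)$ falls behind monotonically, by exactly $c$ steps in total.

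Branch F is Slow$(d)$ followed by Fast$(2d)$, and ends at $x_F$. Branch H is Fast$(d)$ followed by Slow$(2d)$, and ends at $x_H$, which has a loop $a/1$. For two runs traversing these branches with the same observation, let $t^F-t^H$ be the difference between the steps of corresponding observable events. If it equals $\delta$ at the query, it moves monotonically through
$$\delta\ \nearrow\ \delta+d\ \searrow\ \delta-d.\tag{5}$$
It stays in $[-d,d]$ if and only if $\delta=0$.

*Endings.* We complete the system in three ways, using a new observable event $*$.

- In $G_1$, the event $f$ leads from $x_F$ to $x_H$.
- In $G_2$, it leads from $x_F$ to a new state with a loop $*$.
- In $G_3$, a path labelled $*^{d-1}f$ leads from $x_F$ to $x_H$.

The storage has $3k+5$ states, and the four comparison blocks have at most $5\sqrt d+6$. Hence $G_1$ and $G_2$ have at most $3k+5\sqrt d+14$ states, and $G_3$ has at most $3k+d+5\sqrt d+12$.

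**Lemma 6.** With delay bound $d$, the systems $G_1$ and $G_2$ have diagnosers with deadline $d$, and $G_3$ has a prognoser. Each of the following has at least $3^{kd}$ states: any diagnoser of $G_1$, any diagnoser of $G_2$ with deadline $d$, and any prognoser of $G_3$.

*Proof.* (Existence): We show that a record containing the second $\#$ determines the branch. Suppose it is produced through both branches, by runs leaving $g$ on digits $j$ and $j'$. The query gives $v_j\ne v_{j'}$, so $j\ne j'$. Both runs are at ring position 0 before the query, so $j\equiv j'\pmod k$, and (4) gives $\delta\ne0$. By (5), one of the events $\#$ occurs more than $d$ steps apart in the two runs. It cannot have a common arrival step, a contradiction.

Now let a run reach $x_F$ at step $t$. Its second $\#$ arrives by step $t+d$. Any run sharing its record up to that step has therefore reached $x_F$ by step $t+d$.

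In $G_1$ and $G_2$, such a run has executed $f$ by step $t+d+1$, when the deadline of the given run expires. In $G_3$, the given run executes $f$ at step $t+d$, and a run through $x_F$ cannot avoid $f$. Lemma 3 gives the required receivers.

(Lower bound): For $v\in\{0,1,2\}^{kd}$, put
$$w_v=\tau^dv_1\tau v_2\tau\cdots v_{kd}\tau,$$
so that digit $i$ arrives at step $i+d$. By (4), these arrival steps are admissible wherever the run leaves $g$. Suppose that $w_v$ and $w_{v'}$ lead to the same receiver state and that $v_j\ne v'_j$.

Take the runs on $v$ and $v'$ that leave $g$ on digit $j$. Extend both by the same digits until they are at ring position 0, then by the query $\bar v_j$, and then through the branches. The first takes F and the second takes H, with $\delta=0$.

By (5), we can use the common arrival steps (1) for all these added observable events. They arrive after step $kd+d$. If the first run reaches $x_F$ at step $t$, the second reaches $x_H$ at step $t+d$, and the second $\#$ arrives at step $t+d$.

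In $G_1$, both runs continue with $a^\omega$, at a distance of $d-1$ steps. With (1), the receiver states agree forever, contradicting every finite deadline.

In $G_2$ and $G_3$, delay all later observable events by exactly $d$. In $G_2$, none arrives by step $t+d+1$, when the first string is $d$-faulty and the second is healthy. In $G_3$, none arrives by step $t+d$, when the first string is critical and the second is safe. Each case is a contradiction, so the $3^{kd}$ inputs $w_v$ lead to distinct states. ∎

### D. Hard Systems for Long Delays

To match Lemma 5, we force a diagnoser to maintain many approximate counters. The next lemma is a form of Y. Wang's lower bound for parallel approximate counting [15, Theorem 1.7]. We include a short proof, adapted from the rectangle method of [15], with the constants needed here. The *count* of a word over $\{0,1\}^k$ is the vector sum of its letters.

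**Lemma 7.** Let $m\ge1$. If a complete deterministic automaton over $\{0,1\}^k$ has $N<2^{-k}m^{k/2-1}$ states, then two words of length $2m$ lead to the same state while their counts differ by more than $m/2$ in some coordinate.

*Proof.* Suppose not. Let $\mathrm{low}_t(q)$ be the coordinatewise minimum of the counts of the words of length $t$ leading to $q$. Given $\xi\in\{1,\dots,m\}^k$, start with a word of length $m$ and count $\xi$. For $t=m,\dots,2m-1$, let $q_t$ be the current state, and append the letter $b_t$ that has ones exactly where $\mathrm{low}_t(q_t)$ is below $\xi$. By induction,
$$\mathrm{low}_{t+1}(q_{t+1})\le\mathrm{low}_t(q_t)+b_t\le\xi.$$
The final word has count $\xi+\sum_tb_t$, so every coordinate of $\sum_tb_t$ is at most $m/2$. Some $b_t$ thus has at most $k/2$ ones.

Where $b_t$ is zero, $\xi$ agrees with $\mathrm{low}_t(q_t)$. Hence $\xi$ is determined by $t$, $q_t$, $b_t$ and at most $k/2$ of its coordinates. This gives $m^k\le mN2^km^{k/2}$, a contradiction. ∎

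The difficulty in using this lemma is that the system must remain diagnosable, even when a healthy and a faulty run follow different counters. We achieve this by placing the counters on a ring where the run in front always loses time.

The system $G_4$ has an initial state $g$ and two rings $H_j$ and $F_j$, with positions $j\in\mathbb Z_{3k}$. It starts with $g\xrightarrow{u}H_0$ or $g\xrightarrow{f}F_0$. The following arcs advance by one position in the same ring:

- $a/1$ at every nonzero position;
- $0/1$ and $1/1$ at positions $-(k-1),\dots,-1$;
- $0/7$ and $1/7$ at positions $1,\dots,k-1$;
- $0/2$ and $1/6$ at $H_0$;
- $0/1$ and $1/c$, for each $c\in\{1,\dots,5\}$, at $F_0$.

For $0\le i<k$ there are also reset arcs
$$H_0\xrightarrow{\#/(i+2)}H_{-i},\qquad F_0\xrightarrow{\#/(i+1)}F_{-i}.$$
The number of states is $1+6k+12(k-1)+\max(5,k)+\max(4,k-1)\le20k$.

**Lemma 8.** $G_4$ has a diagnoser for every $d$. If $m=\lfloor d/(20k)\rfloor\ge1$, every diagnoser has at least $2^{-k}m^{k/2-1}$ states.

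*Proof.* (Existence): Take a healthy and a faulty infinite run with the same observation. Each visits position 0 infinitely often. If their positions always coincide, every arc of the healthy run lasts at least as long as the corresponding faulty arc, and strictly longer at position 0.

Otherwise, some reset puts one run $\delta\in\{1,\dots,k-1\}$ positions in front. The runs are never again at position 0 together, so no further reset occurs. On $a$, both take one step. On a bit, both positions lie in $(-k,k)$, and since the ring has length $3k$, they differ by $\delta$ as integers. The arc of the front run therefore lasts at least as long. Whenever the rear run is at position 0, the next observable event is a bit, and the front arc lasts strictly longer.

In both cases the difference between occurrence steps is unbounded. By Lemma 4, $G_4$ is drifting, and Lemma 5 gives a diagnoser.

(Lower bound): Suppose a diagnoser has fewer states. We repeatedly extend a healthy and a faulty run while keeping this invariant: they have the same length $L$, they end at $H_0$ and $F_0$, and their inputs during steps $1,\dots,L+d$ lead to the same receiver state $q$. Initially the runs are $u$ and $f$, with $L=1$.

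Encode $(b_0,\dots,b_{k-1})\in\{0,1\}^k$ as the *round* $b_0\cdots b_{k-1}a^{2k}$. Apply Lemma 7 to the receiver reading rounds, starting from the $\#$-successor of $q$. We obtain two sequences of $2m$ rounds leading to the same state, whose counts $\xi,\xi'$ satisfy $\xi'_i>\xi_i+m/2$ for some $i$.

Reset both runs to position $-i$. Let the healthy run execute the first sequence and the faulty run the second, each followed by $a^i$. In every round, a run executes bit $b_i$ at position 0 and returns to position $-i$. The final $a^i$ brings it to position 0.

The arcs leaving nonzero positions have the same total duration in both runs, namely
$$B=2m\big(3k-1+6(k-1-i)\big)+i.$$
The healthy extension has length
$$\ell=B+(i+2)+4m+4\xi_i\le20km\le d.$$
The faulty extension can have any length from $B+(i+1)+2m$ to $B+(i+1)+2m+4\xi'_i$. Since $4\xi'_i\ge4\xi_i+2m+1$, we can give it length $\ell$ as well.

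Deliver all observable events of both extensions at step $L+d+1$. This is admissible because they occur in steps $L+1,\dots,L+d$. Starting from $q$, the receiver reads $\#$, the respective rounds, and $a^i\tau^\ell$. It reaches the same state in both cases, which restores the invariant with $L+\ell$.

In the limit we obtain an infinite healthy run and an infinite faulty run on which the receiver states agree infinitely often. Alarm states are absorbing, so an alarm on the faulty run forces a false alarm. ∎

### E. Worst-Case Memory

Let $N_{\rm diag}(n,d)$ be the least $N$ such that every system with at most $n$ states that has a diagnoser for delay bound $d$ has one with at most $N$ states. Any finite deadline is allowed. Define $N_{\rm prog}(n,d)$ in the same way for prognosers.

**Theorem 1.** For all sufficiently large $n$, with absolute implied constants,
$$\log N_{\rm diag}(n,d)=\begin{cases}\Theta(nd),&1\le d\le n^2/30,\\ \Theta(n\log d),&d\ge4n^2,\end{cases}$$
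$$\log N_{\rm prog}(n,d)=\begin{cases}\Theta(d(n-d)),&1\le d\le n-6\sqrt n,\\ 0,&d\ge n.\end{cases}$$
If $d\to\infty$ and $d=o(n)$, then
$$N_{\rm prog}(n,d)=3^{(1/3+o(1))nd}.$$
The lower bounds hold for deterministic systems with at most nine observable events, two unobservable events and no unobservable cycle.

*Proof.* (Upper bounds): Lemma 3 gives the bounds for prognosis and for diagnosis with short delay. If $d\ge4n^2$, a system with a diagnoser is drifting by Lemma 4. By Lemma 5, $2n\log(d+2)$ bits then suffice.

(Lower bounds): For $d\le n^2/30$, take $G_1$ with
$$k=\lfloor(n-5\sqrt d-14)/3\rfloor=\Omega(n).$$
Lemma 6 gives $\log N_{\rm diag}\ge kd\log3$.

For $d\ge4n^2$, take $G_4$ with $k=\lfloor n/20\rfloor$. Then $m\ge\lfloor d/n\rfloor\ge\sqrt d$, and Lemma 8 gives
$$\log N_{\rm diag}\ge\tfrac{k-2}{4}\log d-k=\Omega(n\log d).$$

For prognosis, take $G_3$ with $k=\lfloor(n-d-5\sqrt d-12)/3\rfloor$, so that $N_{\rm prog}\ge3^{kd}$. If $d\le n-6\sqrt n$, then $k\ge(n-d)/18-5=\Omega(n-d)$. If $d=o(n)$, then $k=(1/3-o(1))n$, which matches (2) as $d\to\infty$.

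The stated restrictions on the systems hold by construction. ∎

**Remark 1** (The drop in memory). For a fixed system, a longer delay never reduces the memory needed. The worst case falls because the class of diagnosable systems shrinks. With $n$ states, a system can compare two lags exactly, as in (5), for delays up to order $n^2$. Beyond $4n^2$, only drifting systems remain diagnosable, and intervals suffice for them.

The large cost can already appear at the first step beyond the conditions of [7].

**Theorem 2.** Let $G_2$ and $G_3$ be built with $k\ge1$ and $d\ge2$.

1. With delay bound $d$, $\mathcal L(G_2)$ is $K^T$-diagnosable exactly for $K\ge d+1$, and two states achieve deadline $d+1$. Deadline $d$ is achievable with arrival times, but requires at least $3^{kd}$ states.
2. $\mathcal L(G_3)$ is $T$-constrained prognosable with delay bound $d-1$, where two states suffice, but not with delay bound $d$. Prognosis with delay bound $d$ is achievable with arrival times, but requires at least $3^{kd}$ states.

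*Proof.* The statements about arrival times are Lemma 6. For the others, consider the two-state untimed receiver that alarms on $*$, and a run reaching $x_F$ at step $t$.

In $G_2$, the fault occurs at step $t+1$ and the first $*$ arrives by step $t+d+2$, so the deadline $d+1$ is met. If at most $d$ events follow $f$ in $s$, then $Z(s)$ contains the observation of a healthy prefix. Thus Definition 1 fails for $K\le d$.

In $G_3$, no safe string contains $*$. With delay bound $d-1$, the first $*$ arrives by step $t+d$, the step of the fault. With delay bound $d$, it may arrive later. Take $k+1$ digits with $v_1\ne v_{k+1}$, followed by $\bar v_1$. The observation up to the second $\#$ can then be produced through either branch, so no untimed prognoser exists. Lemma 1 completes the proof. ∎

## V. CONCLUSION

Arrival times allow diagnosis and prognosis beyond $K^T$-diagnosability and $T$-constrained prognosability, with the same sensors and the same channel. For diagnosis with $d\le n^2/30$, storing a set of delay values for each state is optimal in the worst case, up to a constant factor in the number of bits. For $d\ge4n^2$, one interval per state suffices for a finite deadline, and this is optimal in the same sense.

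We have not located the transition inside $n^2/30<d<4n^2$, nor matched the prognosis bound for $n-6\sqrt n<d<n$. The interval observer guarantees a deadline of $O(n^2d)$ for $d\ge4n^2$, which need not be the least possible one. The memory required for the least deadline in that range remains open.
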